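# Deciding exactness of the ridge search for Tukey regions is PSPACE-complete in variable dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast algorithm of Liu, Mosler and Mozharovskyi builds the Tukey region of depth $k$ of $n$ points in $\mathbb R^p$ by a breadth-first search over ridges. It is nearly always right in experiments, but it is known to be wrong on some data. We prove that, when the dimension is part of the input, it is PSPACE-complete to decide whether the search is exact on given rational data in general position. It is even PSPACE-hard to distinguish an exact output from one that contains a point of depth at most $4$, with $k$ of order at least $\sqrt n$. The proof constructs data on which the search simulates a prescribed program. The same construction shows that, for every $p\ge3$ and $k\ge4$, the output can contain a point of depth at most $3$. It also shows that the search can need $2^{\Omega(p)}$ rounds on $O(p^2)$ observations, and order $n^2$ rounds in $\mathbb R^3$, which is the largest possible order there.

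## 1 Introduction

Tukey (1975) ranked the points of $\mathbb R^p$ by how hard it is to separate them from a data set $\mathcal X=\{x_1,\dots,x_n\}$. Counted in observations, the *Tukey depth* of $x$ is

$$d(x)=\min_{u\ne0}\#\{i: u^\top x_i\ge u^\top x\}.$$

The *Tukey region* at level $k$ is the polytope $\mathcal D_k=\{x:d(x)\ge k\}$. For data in general position it is bounded by *relevant hyperplanes*, which pass through $p$ observations and cut off $k-1$ others.

Liu, Mosler and Mozharovskyi (2019), hereafter LMM, gave two algorithms that list these hyperplanes. The first inspects every *ridge*, that is, every set of $p-1$ observations. The second, which we call the *ridge search*, starts at the convex hull of the data and passes from one relevant hyperplane to another through shared ridges. It is much faster at low levels. LMM had no proof of its exactness, but the two algorithms agreed in all of their 12,600 trials.

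The closest earlier work is by Fojtík, Laketa, Mozharovskyi and Nagy (2022). They proved that the ridge search is exact if $p=2$ or $k\le2$. They also found twelve points in $\mathbb R^3$ for which its output at level $3$ contains points of depth $2$, and they gave an exact variant that works through all levels $1,\dots,k$. In their simulations the original search missed hyperplanes for only one of 29,100 regions.

This leaves two natural ways to strengthen the results of LMM. One might prove that the output is always nearly right, in the sense that its points have depth close to $k$. Or one might characterize the data on which it is right by a condition that is easier to check than running the search. We show that the first is impossible, and that the second is as hard as any problem solvable in polynomial space.

Our principal result (Propositions 8 and 9) is that exactness of the ridge search is PSPACE-complete when $p$ is part of the input. The hard instances are of two extreme kinds. Either the search finds every relevant hyperplane, or its output contains a point of depth at most $4$, although $k$ is at least a constant times $\sqrt n$. The choice of the starting ridge makes no difference. Membership of a given point in the output is PSPACE-complete as well, whereas membership in $\mathcal D_k$ lies in coNP.

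Three further results need no assumption from complexity theory. In each dimension $p\ge3$ and at each level $k\ge4$, the output can contain a point of depth at most $3$ (Proposition 5). The search can need exponentially many breadth-first rounds on $O(p^2)$ observations (Proposition 10). In $\mathbb R^3$ the worst-case number of rounds has exact order $n^2$ (Proposition 11).

All of these follow from one construction. We place $k$ observations on each coordinate semi-axis, so that a relevant hyperplane records how many points it cuts off from each axis. We then show that one more observation can permit a prescribed change of these numbers, under a prescribed condition, and no other change.

Points on rays were used to count $(\le k)$-facets by Aichholzer, García, Orden and Ramos (2009). The notion of an orbit and the use of polarity for studying the search are due to Fojtík et al. Our rule systems are relatives of the reversible Petri nets of Mayr and Meyer (1982). PSPACE-completeness of an algorithm's output is known for the Lemke–Howson method (Goldberg, Papadimitriou and Savani, 2013) and for the simplex method (Fearnley and Savani, 2015). Those algorithms follow a single path, while the ridge search takes every available step, so here all unwanted steps have to be excluded.

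Section 2 gives the construction. Section 3 proves the hardness results, Section 4 treats the number of rounds, and Section 5 discusses the scope of the results.

We use the following notions. The data are in general position, $n\ge2k+p-1$, and $m=k-1$. The open side of a relevant hyperplane that contains $m$ observations is its *outer side*. The complement is a *relevant halfspace*, and $\mathcal D_k$ is the intersection of all relevant halfspaces (see LMM). The *ridge graph* has the relevant hyperplanes as nodes, two being adjacent if they share a ridge. Its components are called *orbits*.

The search starts from a set of relevant hyperplanes, the *seeds*. It finds their orbits and outputs the intersection of the corresponding halfspaces. LMM choose the seeds in Step 2 of their Algorithm 1 (numbered as in the arXiv version). They take a ridge $I$ of $\operatorname{conv}\mathcal X$ and the two relevant hyperplanes through it. The initial ridges are $I$ and the ridges obtained by replacing one point of $I$ with a point on, or cut off by, one of these hyperplanes. The seeds are the relevant hyperplanes through the initial ridges.

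We call a nonempty set of seeds *admissible* if each seed contains at least $p-2$ vertices of $\operatorname{conv}\mathcal X$. The seeds of LMM are admissible for every $I$.

Finally, $\mathbb N$ includes $0$, $[p]=\{1,\dots,p\}$, $e_l$ is the $l$-th unit vector, and $1_N=\sum_{l\in N}e_l$. For $t\in\mathbb N^p$ we put $|t|=\sum_lt_l$. Vectors are compared coordinatewise.

## 2 Data with prescribed orbits

### 2.1 Rule systems

Fix $p\ge3$ and $m\ge1$. A *state* is a vector $t\in\mathbb N^p$ with $|t|=m$. A *rule* $\rho=(Q,\sigma,\alpha,J)$ consists of

- a set $Q\subset[p]$ and a sign pattern $\sigma\in\{\pm1\}^Q$;
- a vector $\alpha\in\mathbb N^p$ with support in $Q$ and $|\alpha|<m$;
- a set $J\subset Q$ with one or two elements.

The rule is *active* at $t\in\mathbb N^p$ if $t\ge\alpha+e_j$ for some $j\in J$. It *links* two states if it is active at both and they agree outside $Q$. For a given set of rules, the links generate an equivalence relation on the states, whose equivalence classes we call *classes*.

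The sign patterns serve only to keep different rules apart. A vector $s\in\{\pm1\}^p$ is *free* if it extends the sign pattern of no rule. A finite set of rules is a *rule system* if the following hold.

**(S1)** For any two different rules, either their sign patterns disagree in at least two common coordinates, or they have the same $Q$ and $\sigma$ and are never active at the same state.

**(S2)** Free vectors exist, and any two of them are joined by a sequence of single sign changes through free vectors.

By (S1), if $s$ extends the pattern $\sigma$ of a rule and $i\in Q$, then reversing the sign $s_i$ gives a free vector.

### 2.2 The data

Put $\eta=1/(4p)$ and $r_h=1-\eta^{h+1}$ for $h=0,\dots,m$. For a rule $\rho$ define

$$\gamma_l=\begin{cases}2p\,\eta^{-\alpha_l},&l\in J,\\ \eta^{-\alpha_l},&l\in Q\setminus J,\end{cases}\qquad \theta=2p|J|-1,\qquad \Phi(t)=\sum_{l\in Q}\gamma_l\eta^{t_l}.$$

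Then, for all $t\in\mathbb N^p$,

$$\Phi(t)<\theta\ \text{ if $\rho$ is active at $t$},\qquad \Phi(t)>\theta\ \text{ otherwise}.\tag{1}$$

Indeed, if $\rho$ is active, then $\Phi(t)\le(p-1)+\frac12+2p(|J|-1)<\theta$. If $t_l<\alpha_l$ for some $l$, one term of $\Phi(t)$ is at least $4p>\theta$. In the remaining case $t_j=\alpha_j$ for all $j\in J$, so $\Phi(t)\ge2p|J|>\theta$.

Given a rule system, let $\mathcal X^0$ be the labelled family consisting of the $2pk$ *axis points* $\pm e_l/r_h$ and of one *rule point*

$$a_\rho=\frac{\sum_{l\in Q}\gamma_l\sigma_le_l}{\sum_{l\in Q}\gamma_l-\eta\theta}$$

for each rule. The denominator is positive because $\eta\theta<1\le\gamma_l$. Hence $a_\rho^\top y-1$ has the same sign as $\eta\theta-\Psi(y)$, where

$$\Psi(y)=\sum_{l\in Q}\gamma_l(1-\sigma_ly_l).$$

A vector $y\in\mathbb R^p$ stands for the hyperplane $\{z:z^\top y=1\}$. A point $a\in\mathcal X^0$ is *tight* at $y$ if $a^\top y=1$, and it is *cut off* by $y$ if $a^\top y>1$. The number of points cut off from the $l$-th axis is

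$$\tau_l(y)=\#\{h:r_h<|y_l|\}.$$

We call $y$ *low* if it cuts off at most $m$ points of $\mathcal X^0$. A low $y$ satisfies $|\tau(y)|\le m$.

**Proposition 1.** *Let $|\tau(y)|\le m$.*

*(a) If $a_\rho^\top y\ge1$, then $\rho$ is active at $\tau(y)$, and $\sigma_ly_l>0$ for all $l\in Q$.*

*(b) Suppose that $y_l=\sigma_lr_{\tau_l(y)}$ for all $l\in Q$. Then $a_\rho^\top y>1$ if $\rho$ is active at $\tau(y)$, and $a_\rho^\top y<1$ otherwise.*

*(c) At most one rule of the system satisfies $a_\rho^\top y\ge1$.*

*(d) The points tight at $y$ are linearly independent.*

*Parts (a) and (b) also hold for rules outside the system.*

**Proof:** Write $\tau=\tau(y)$. Since $|y_l|\le r_{\tau_l}$, we have $1-\sigma_ly_l\ge\eta^{\tau_l+1}>0$. If $a_\rho^\top y\ge1$, then

$$\eta\Phi(\tau)\le\Psi(y)\le\eta\theta<1.$$

By (1), $\rho$ is active at $\tau$. Each term of $\Psi(y)$ is less than $1$ and $\gamma_l\ge1$, so $\sigma_ly_l>0$. This proves (a). In (b) we have $\Psi(y)=\eta\Phi(\tau)$, and (1) applies.

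Suppose two rules satisfy $a_\rho^\top y\ge1$. By (a), their sign patterns disagree nowhere, and both are active at any state $t\ge\tau$. This contradicts (S1) and proves (c).

The tight points include at most one axis point for each coordinate, and at most one rule point. If $a_\rho$ is tight, then by (a) and (b) some coordinate $l\in Q$ has no tight axis point. The $l$-th entry of $a_\rho$ is nonzero, which gives (d). $\Box$

The family $\mathcal X^0$ is not in general position. The next proposition repairs this without changing the hyperplanes that matter.

**Proposition 2.** *Let a rule system and a point $x\in\mathbb Q^p$ be given. In time polynomial in $p$, $m$, the number of rules and the size of $x$, one can compute a rational perturbation $\mathcal X$ of $\mathcal X^0$ that is in general position and has the following property.*

*Let $S,T$ be disjoint sets of points with $|S|=p$ and $|T|\le m$. In $\mathcal X$, the hyperplane through $S$ has exactly $T$ on one open side if and only if, in $\mathcal X^0$, some $y$ has tight set $S$ and cuts off exactly $T$. In that case $x$ lies on this open side if $x^\top y>1$, and on the opposite open side if $x^\top y<1$.*

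**Proof:** Number the points of $\mathcal X^0$ and put $a_i(\varepsilon)=a_i+\varepsilon(i,i^2,\dots,i^p)$. The orientation determinant of any $p+1$ of the points $a_1(\varepsilon),\dots,a_n(\varepsilon),x$ is a polynomial in $\varepsilon$ of degree at most $p$. Its rational coefficients have polynomially bounded size. If $x$ is not involved, the coefficient of $\varepsilon^p$ is a nonzero Vandermonde determinant.

Cauchy's root bound gives a number $\varepsilon_0>0$, computable in polynomial time, such that none of the nonzero polynomials has a root in $(0,\varepsilon_0]$. Take $\mathcal X=\{a_i(\varepsilon_0)\}$. This set is in general position. All orientations are constant on $(0,\varepsilon_0]$, so it suffices to prove the property for small $\varepsilon$.

If $y$ exists, then $S$ is linearly independent by Proposition 1(d). The solution of the equations $a_i(\varepsilon)^\top y(\varepsilon)=1$ on $S$ therefore tends to $y$, and all strict inequalities persist.

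Conversely, suppose that for small $\varepsilon$ the side $\{z:u^\top z>c\}$ of the hyperplane through $S$ contains exactly $T$. Normalize by $\|u\|_\infty=1$. On one semi-axis, all $k$ perturbed axis points satisfy $u^\top z>1/2$. Since $|T|<k$, it follows that $c>1/2$. Thus $u/c$ has a limit point $y$ as $\varepsilon\to0$. In $\mathcal X^0$ we have $a^\top y=1$ on $S$, $a^\top y\ge1$ on $T$, and $a^\top y\le1$ elsewhere. So $y$ is low, and by Proposition 1(d) no point outside $S$ is tight. $\Box$

We may therefore identify the relevant hyperplanes of $\mathcal X$ with the *nodes*, meaning the vectors $y$ that have $p$ tight points and cut off exactly $m$ points. Two nodes are adjacent if they share $p-1$ tight points.

No rule is active at $0$. So the case $T=\emptyset$ shows that the facets of $\operatorname{conv}\mathcal X$ correspond to the vectors $(\pm r_0,\dots,\pm r_0)$, and its vertices to the outermost axis points $\pm e_l/r_0$. Consequently,

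$$\text{if $y$ belongs to an admissible set of seeds, then $\tau(y)$ has at most two nonzero entries.}\tag{2}$$

### 2.3 The orbits

We give each node $y$ a state $\ell(y)$ as its *label*. If $y$ cuts off no rule point, put $\ell(y)=\tau(y)$. Otherwise $y$ cuts off exactly one rule point $a_\rho$, and $|\tau(y)|=m-1$. In that case put $\ell(y)=\tau(y)+e_{\min Q}$.

**Proposition 3.** *The labels of adjacent nodes are joined by at most two links. Every state is a label. Two nodes lie in the same orbit if and only if their labels lie in the same class.*

**Proof:** *Step 1: adjacent nodes.* Let $y,y'$ be adjacent. Suppose first that their shared tight points are all axis points, so that $y$ and $y'$ differ in a single coordinate $l$. If they cut off the same rule point, or none, then $|\tau(y)|=|\tau(y')|$. Hence $\tau(y)=\tau(y')$, and the labels agree.

Otherwise we may assume that $y$ cuts off $a_\rho$ and $y'$ does not. Then $l\in Q$, and $\rho$ links $\ell(y)$ to $\tau(y)+e_l$ by Proposition 1(a). If $y'$ cuts off no rule point, this state is $\ell(y')$. If $y'$ cuts off another rule point, then $\tau(y')=\tau(y)$, and by symmetry $\ell(y')$ is linked to the same state.

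Now suppose that $a_\rho$ is tight at both nodes. By Proposition 1(a) and (c), the labels are $\tau(y)$ and $\tau(y')$, and $\rho$ is active at both. The nodes agree outside two coordinates $i,j$. By Proposition 1(d), at least one of these lies in $Q$, say $i$. If also $j\in Q$, then $\rho$ links the labels. If $j\notin Q$, tightness of $a_\rho$ forces $y_i=y_i'$. The labels then agree outside $j$ and have the same sum, so they are equal.

*Step 2: the orbit of a state.* For $t\in\mathbb N^p$ with $|t|\le m$ and $s\in\{\pm1\}^p$, put

$$v(t,s)=(s_1r_{t_1},\dots,s_pr_{t_p}).$$

Then $\tau(v(t,s))=t$. If $t$ is a state and $s$ is free, Proposition 1(a) shows that $v(t,s)$ is a node with label $t$. By (S2), for fixed $t$ all these nodes lie in one orbit $O(t)$.

*Step 3: there are no other orbits.* Fix a free vector $s$, and let $y$ maximize $s^\top y$ over a given orbit. Its tight set $S$ is a basis of $\mathbb R^p$. For $a\in S$ define $d_a$ by $a^\top d_a=-1$ and $z^\top d_a=0$ for $z\in S\setminus\{a\}$.

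The vector $y+\lambda d_a$ is low for small $\lambda>0$. The low vectors form a compact set, so this ray has a last low point $y'\ne y$. Just beyond $y'$, more than $m$ points are cut off. Hence some point outside $S\setminus\{a\}$ is tight at $y'$. By Proposition 1(d) there is only one such point, so $y'$ cuts off exactly $m$ points. Thus $y'$ is a node adjacent to $y$, and maximality gives $s^\top d_a\le0$.

It follows that $s=\sum_{a\in S}(-s^\top d_a)\,a$ is a nonnegative combination of $S$. Every nonzero entry of a tight point has the sign of the corresponding entry of $y$; for a rule point this is Proposition 1(a). So $y$ has sign vector $s$. Since $s$ is free, no rule point is tight or cut off, and $y=v(t,s)$ for a state $t$.

*Step 4: linked states have the same orbit.* Let $\rho$ link $t$ and $t'$. We can pass from $t$ to $t'$ by moving single units within $Q$ while $\rho$ stays active. To see this, let $t'\ge\alpha+e_j$ with $j\in J$. If necessary, first move one unit within $J$, so that $t\ge\alpha+e_j$ as well. Then move units from coordinates where $t$ exceeds $t'$ to coordinates where it falls short. Hence we may assume

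$$t=u+e_i,\qquad t'=u+e_j,\qquad i,j\in Q,\ i\ne j.$$

Let $s$ extend $\sigma$, and let $s^i,s^j$ be the free vectors obtained by reversing $s_i$ and $s_j$, respectively. Put $w=v(u,s)$.

If $\rho$ is active at $u$, then $w$ cuts off $m-1$ axis points and, by Proposition 1(b) and (c), the single rule point $a_\rho$. So $w$ is a node. It is adjacent to both $v(t,s^i)$ and $v(t',s^j)$.

If $\rho$ is not active at $u$, then $a_\rho^\top w<1<a_\rho^\top v(t,s)$. So $a_\rho$ is tight at some point $w^i$ strictly between $w$ and $v(t,s)$. We have $\tau(w^i)=t$, and $w^i$ cuts off no rule point. Thus $w^i$ is a node, and it shares $p-1$ tight axis points with $v(t,s^i)$. In the same way we obtain a node $w^j$ adjacent to $v(t',s^j)$. The nodes $w^i$ and $w^j$ share $a_\rho$ and $p-2$ axis points, so they are adjacent.

In both cases $O(t)=O(t')$. By Steps 1 and 3, every orbit is some $O(t)$ and has all its labels in the class of $t$. By Step 4, $O(t)$ depends only on that class. $\Box$

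Missing orbits can be detected by a point of small depth.

**Proposition 4.** *Let a rule system and $N\subset[p]$ with $1\le|N|\le m$ be given. One can compute in polynomial time a point $x$ such that, for the data of Proposition 2, $d(x)\le|N|$, and $x$ lies in the relevant halfspace of every node $y$ with $\ell(y)\not\ge1_N$.*

**Proof:** Fix a free vector $s$, which we regard as supplied with the system, and some $j\in N$. Let $x$ be the rule point of $(N,\,s|_N,\,1_N-e_j,\,\{j\})$. This rule is not added to the system. It is active exactly at the vectors $t\ge1_N$.

If $y$ is a node with $x^\top y\ge1$, then $\ell(y)\ge\tau(y)\ge1_N$ by Proposition 1(a). With Proposition 2 this gives the second claim.

The vector $v(1_N,s)$ has $p$ tight points and cuts off $|N|$ points. By Proposition 1(b), $x^\top v(1_N,s)>1$. So $x$ lies in an open halfspace that contains only $|N|$ observations, and $d(x)\le|N|$. $\Box$

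The empty rule system already shows that the output need not be nearly right.

**Proposition 5.** *For all $p\ge3$ and $k\ge4$ there are $2pk$ points in general position in $\mathbb R^p$ such that, for every admissible set of seeds, the output at level $k$ contains a point of depth at most $3$.*

**Proof:** Without rules, each class is a single state and $\ell=\tau$. By (2) and Proposition 3, the label of every node found has at most two nonzero entries. Apply Proposition 4 with $N=\{1,2,3\}$. $\Box$

## 3 Deciding exactness

### 3.1 Programs

A *program* has Boolean variables $\xi_1,\dots,\xi_b$ and lines $1,\dots,L$, where $L\ge2$. Line $L$ is the halting line. Every other line refers to one variable $\xi_v$ and is of one of two kinds:

- a test, "if $\xi_v=1$ go to line $\lambda'$, else go to line $\lambda''$";
- an assignment, "set $\xi_v=c$ and go to line $\lambda'$".

No line jumps to itself. A *configuration* consists of a line and values of all variables. The *start configuration* has line $1$ and all values $0$.

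At an assignment with $\xi_v\ne c$, one step changes $\xi_v$ and stays on the line. Every other step changes only the line. Thus each non-halting configuration has exactly one successor, which differs from it in one item.

The next proposition uses a clock that restarts the computation. Gopalan, Kolaitis, Maneva and Papadimitriou (2009) use this device for connectivity of the solutions of Boolean formulas.

**Proposition 6.** *Let $\mathcal L$ be a language in PSPACE. From a word $w$ one can compute in polynomial time a program that halts from every configuration if $w\in\mathcal L$, and does not halt from the start configuration if $w\notin\mathcal L$.*

**Proof:** Take a deterministic machine that decides $\mathcal L$ in polynomial space. Encode its configurations on input $w$ by strings $z$ of $q$ bits, with $q$ polynomial in the length of $w$, and let $z_0$ be the initial one. The successor map $F$, which fixes final configurations, and the test for acceptance are given by circuits that can be built in polynomial time. The program has a counter of $q$ bits and two blocks.

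> *Restart:* Set $z=z_0$ and set the counter to $0$. Go to *Loop*.
>
> *Loop:* If $z$ is accepting, halt. Replace $z$ by $F(z)$ and increase the counter by $1$ modulo $2^q$. If the counter is $0$, go to *Restart*, else go to *Loop*.

Each block is written as code without internal loops, in which auxiliary variables are set before they are read. Line $1$ is the beginning of *Restart*.

From any configuration, the program halts or reaches the beginning of a block. After at most $2^q$ further passes through *Loop*, it halts or reaches *Restart*. From there it inspects the whole computation on $w$. It halts if $w\in\mathcal L$, and it returns to *Restart* otherwise. $\Box$

### 3.2 The rule system of a program

Let a program with $b\ge2$ variables be given, and put $m=b+4$. We use the following coordinates:

- coordinate $1$, called the *hub*;
- $A$ *address* coordinates, with $A$ fixed below;
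- a set $G=\{g_1,g_2,g_3\}$ of three *guard* coordinates;
- one coordinate for each line;
- two coordinates $(v,0)$ and $(v,1)$ for each variable $\xi_v$.

There are $m$ *groups*: the three singletons $\{g_i\}$, the set of line coordinates, and the $b$ pairs. We identify a configuration with the corresponding state that has one unit in each group. Let $t^\circ$ be the start configuration.

A *flaw* is either a vector $e_l$, where $l$ is the hub, an address coordinate or the halting line, or a vector $e_l+e_{l'}$ with $l,l'$ in the same group. Here $l=l'$ is allowed. A state $t$ is *flawed* if $t\ge f$ for some flaw $f$. As there are $m$ units and $m$ groups, the states that are not flawed are exactly the non-halting configurations.

Write $H(t)=\{g\in G:t_g\ge1\}$. A state is *armed* if $H(t)=G$, and *idle* otherwise. Idle states are flawed. For $H\subset G$ put $c_H=1_H+(m-|H|)e_1$.

We describe rules by the vectors that activate them. If $\beta'=\beta-e_i+e_j$ with $i\ne j$, then "$\beta\leftrightarrow\beta'$ on $Q$" means $\alpha=\beta-e_i$ and $J=\{i,j\}$. Likewise "$\beta$ on $Q$" means $\alpha=\beta-e_i$ and $J=\{i\}$, for some $i$ in the support of $\beta$. The rules are these.

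**(R1)** For each flaw $f$ and each $H$ with $H(f)\subset H\subset G$: the coordinatewise maximum $\max(f,1_H)$ on $[p]\setminus(G\setminus H)$.

**(R2)** For each line $\lambda\ne L$, with variable $\xi_v$, and each $c\in\{0,1\}$: $\beta\leftrightarrow\beta'$, where $\beta=1_G+e_\lambda+e_{(v,c)}$ and $\beta'$ results from one step of the program. The set $Q$ consists of the hub, the address coordinates and the supports of $\beta$ and $\beta'$.

**(R3)** For $H\subset G$ with $|H|\le1$ and $g\in G\setminus H$: $c_H\leftrightarrow c_{H\cup\{g\}}$ on $[p]$.

**(R4)** $t^\circ\leftrightarrow t^\circ-e_{g_3}+e_1$ on $[p]$.

There are $O(A+L^2+b)$ rules. We can therefore choose $A=O(\log(L+b))$ so that there are at most $2^{A-1}$ of them.

Every set $Q$ contains the hub and all address coordinates. On the address coordinates, give the rules distinct sign patterns, each with an even number of minus signs. Let all other signs be $+1$. Then (S1) holds. Every sign vector with $s_1=-1$ is free, which gives (S2). The resulting data satisfy

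$$k=b+5,\qquad p=O(L+b),\qquad n=O(p^2).\tag{3}$$

Every label $\ell(y)$ equals $\tau(y)$ or $\tau(y)+e_1$. By (2), **admissible seeds have idle labels**.

**Proposition 7.** *(a) All idle states lie in one class, and all armed flawed states lie in one class.*

*(b) Consider two different states that are not both idle and not both armed and flawed. They are linked if and only if they are the pair in (R4), or they are a configuration and its successor.*

**Proof:** (a) Let $t\ge f$ for a flaw $f$. Put $H=H(t)$ and $\beta=\max(f,1_H)$. The rule (R1) for $f$ and $H$ links $t$ to $\beta+(m-|\beta|)e_1$. Since $|\beta|\le5<m$, this state has a unit on the hub. So the rule (R1) for $e_1$ and $H$ links it to $c_H$. Finally, (R3) joins the seven states $c_H$ with $H\ne G$.

(b) A rule (R1) links only flawed states. It preserves $H(t)$, because the guards in $H$ are occupied in both states and the other guards lie outside $Q$. A rule (R3) or (R4) is active only at the two states that define it, and those of (R3) are idle.

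A rule (R2) links only armed states. If one of the two is not flawed, it is a configuration, and it has exactly five units in $Q$. Then so has the other. As $|\beta|=|\beta'|=5$, the restrictions of the two states to $Q$ are $\beta$ and $\beta'$. So they are a configuration and its successor. Conversely, every such pair is linked by a rule (R2). $\Box$

### 3.3 The hardness results

**Proposition 8.** *There is an absolute constant $c>0$ such that the following holds for every language $\mathcal L$ in PSPACE. From a word $w$ one can compute in polynomial time a dimension $p$, a set $\mathcal X\subset\mathbb Q^p$ of $n$ points in general position, a level $k\ge\max(7,c\sqrt n)$, and a point $x$ with $d(x)\le4$, such that for every admissible set of seeds:*

*(a) if $w\in\mathcal L$, the ridge graph is connected, and the search outputs $\mathcal D_k$;*

*(b) if $w\notin\mathcal L$, the output contains $x$.*

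**Proof:** Take the program of Proposition 6 and add unused variables until $b\ge L$. Form its rule system, and apply Propositions 4 and 2 with $N=G\cup\{1\}$. By (3), $n=O(k^2)$.

Let $w\in\mathcal L$. Every configuration leads to a halting configuration, which is armed and flawed. By Proposition 7, all armed states lie in one class. Rule (R4) joins this class to the idle states. So there is only one class, and by Proposition 3 only one orbit.

Let $w\notin\mathcal L$. Let $U$ consist of the idle states and of the configurations from which the program never halts. Then $t^\circ\in U$. A non-halting configuration belongs to $U$ if and only if its successor does. By Proposition 7(b), no link leaves $U$.

The seeds have labels in $U$, so by Proposition 3 every node found has its label in $U$. An idle state has an empty guard, and a configuration has an empty hub. Thus no $t\in U$ satisfies $t\ge1_N$. By Proposition 4, the output contains $x$. $\Box$

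**Proposition 9.** *Let the input consist of a dimension $p$, rational data in general position, a level $k$ with $n\ge2k+p-1$, and a starting ridge $I$ of the convex hull. Each of the following questions about the ridge search of LMM is PSPACE-complete.*

1. *Does it find all relevant hyperplanes?*
2. *Does its output equal $\mathcal D_k$?*
3. *Does its output contain a given rational point?*

*Connectivity of the ridge graph is PSPACE-complete as well.*

**Proof:** Use the instances of Proposition 8, with any ridge of the convex hull as $I$. Since $d(x)\le4<k$, we have $x\notin\mathcal D_k$. So the answers to questions 1 and 2, and to connectivity, are positive exactly when $w\in\mathcal L$. The answer to question 3 for $x$ is positive exactly when $w\notin\mathcal L$. As PSPACE is closed under complements, all four problems are PSPACE-hard.

For membership in PSPACE, represent a hyperplane by its $p$ observations. Relevance, adjacency and being a seed can be tested in polynomial time. Nondeterministic and deterministic polynomial space coincide (Savitch, 1970), so reachability in the ridge graph can be decided in polynomial space. Running through all $p$-subsets, or pairs of them, settles questions 1 and 3 and connectivity.

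For question 2 we must check that each relevant halfspace contains the output. By Helly's theorem, this holds if and only if it contains the intersection of some at most $p+1$ halfspaces found by the search. These choices can be enumerated in polynomial space and tested by linear programming. $\Box$

Thus, unless NP = PSPACE, neither exactness nor failure of the search always has a short certificate that can be checked in polynomial time. By Proposition 8, the same holds for the much weaker guarantee that all points of the output have depth at least $5$. In contrast, $x\notin\mathcal D_k$ is always certified by a single relevant hyperplane.

## 4 The number of rounds

The *number of rounds* of a search is the largest distance in the ridge graph from the set of seeds to a hyperplane that is found. An implementation that processes its whole queue in parallel still needs this many consecutive passes. A shortest path uses each ridge at most once, so there are at most $\binom n{p-1}$ rounds.

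For $k=1$ the ridge graph is the dual graph of a polytope, and its diameter is at most $n^{\log_2p+2}$ (Kalai and Kleitman, 1992). No bound of this kind holds at all levels.

**Proposition 10.** *There is a constant $c>0$ such that, for infinitely many $p$, there are $O(p^2)$ points in general position in $\mathbb R^p$ and a level $k$ with the following property. The ridge graph is connected, and the search needs at least $2^{cp}$ rounds from every admissible set of seeds.*

**Proof:** Use a binary counter with three lines for each variable. The first line for $\xi_v$ tests it. If $\xi_v=0$, the program sets $\xi_v=1$ and returns to line $1$, which is the test of $\xi_1$. If $\xi_v=1$, it sets $\xi_v=0$ and goes to the test of $\xi_{v+1}$, or halts if $v=b$.

This program halts from every configuration, and it takes at least $2^b$ steps from $t^\circ$. As in Proposition 8(a), the ridge graph of its rule system is connected. Since $L=3b+1$, (3) gives $p=O(b)$.

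By Proposition 7(b), any chain of links from an idle state to $c_G$ contains a chain of configurations from $t^\circ$ to a halting one. Along each link of this chain the remaining running time changes by one. So there are at least $2^b$ links. By Proposition 3, a node with label $c_G$ has distance at least $2^{b-1}$ from every seed. $\Box$

In dimension three, the bound $\binom n2$ has the right order.

**Proposition 11.** *Let $k\ge10$ and $M=\lfloor(k-1)/3\rfloor$. There are at most $7k$ points in general position in $\mathbb R^3$ on which the ridge search of LMM at level $k$ needs at least $(M-1)(M-2)$ rounds, for every starting edge of the convex hull.*

**Proof:** The *row rule* is $e_1+e_2$ on $\{1,2\}$, with signs $(+,+)$. It links all states of *row $h$*, meaning the states with $t_1,t_2\ge1$ and $t_3=h$.

Put $u_h=2$ for even $h$ and $u_h=M$ for odd $h$. Add the following *bridges* on $\{1,2,3\}$, all with signs $(-,-,+)$:

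$$(m,0,0)\leftrightarrow(m-1,1,0),$$

$$(m-h-u_h,\,u_h,\,h)\leftrightarrow(m-h-1-u_h,\,u_h,\,h+1),\qquad h=0,\dots,M-1.$$

Since $M\ge3$, no state belongs to two bridges, so (S1) holds. The five free sign vectors form a path, so (S2) holds. There are $6k+M+2\le7k$ points. Because $m\ge3M$, both states of bridge $h$ satisfy $\min(t_1,t_2)=u_h$.

The class of $(m,0,0)$ consists of this state and the rows $0,\dots,M$. Let $O$ be its orbit. No node cuts off a bridge point, since a bridge is not active at vectors of sum $m-1$.

*Some seed lies in $O$.* An edge of the convex hull consists of outermost points of two axes. Let $l$ be the third axis. For a node through this edge, $\tau$ is a multiple of $e_l$, at which the row rule is not active. So $\tau=me_l$. If $l=1$ for the starting edge $I$, we are done. Otherwise the nodes through $I$ cut off an outermost point of axis $l$. Substituting it for the point of $I$ on axis $1$ gives an initial ridge. This ridge is an edge of the hull whose third axis is $1$, so it yields a seed with label $(m,0,0)$.

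*Every seed in $O$ has $\tau_3=0$.* A node of $O$ with $\tau_3\ge1$ either has $\tau$ in a row or cuts off the row point. In both cases $\tau_1,\tau_2\ge1$. By (2), it is not a seed.

*Changes along an edge of the ridge graph.* Put $\mu(y)=\min(\tau_1(y),\tau_2(y))$. For adjacent nodes there are three cases.

- The nodes share two axis points. Then $\tau$ changes in at most one coordinate, and by at most one. If the nodes differ in the third coordinate, then both or neither cut off the row point, so $\tau$ does not change at all.
- The nodes share the row point. Then $\tau_3$ does not change, by Step 1 of Proposition 3. Moreover $\mu=1$ at both nodes. Indeed, $\mu\ge1$ and $y_1,y_2>0$ by Proposition 1(a). If $\mu\ge2$, then $y_1,y_2>r_1$, so $\Psi(y)<\eta\Phi(e_1+e_2)<\eta\theta$, contrary to tightness.
- The nodes share a bridge point. Then both values of $\tau$ are states of that bridge.

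So $\mu$ and $\tau_3$ change by at most one along each edge, and $\tau_3$ passes from $h$ to $h+1$ only between nodes with $\mu=u_h$. A path from a seed to a node of $O$ with $\tau_3=M$ must therefore visit the values $u_0,u_1,\dots,u_{M-1}$ of $\mu$ in this order. Its length is at least $(M-1)(M-2)$. $\Box$

## 5 Concluding remarks

The ridge search saves time by visiting only what can be reached from the convex hull. We have shown that this reachable part can encode any computation in polynomial space. Adding more seeds that contain $p-2$ hull vertices does not help, since Propositions 5, 8 and 10 hold for every admissible set. The exhaustive algorithm of LMM and the level-by-level algorithm of Fojtík et al. remain exact on our data.

These are worst-case results. The data are tightly clustered, their coordinates have polynomially many bits, and the levels satisfy $k/n\le1/(2p)$. The results do not conflict with the good performance observed on random samples.

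The PSPACE-hardness needs a growing dimension, because for fixed $p$ the whole ridge graph can be listed in polynomial time. Propositions 5 and 11 apply already in $\mathbb R^3$. We do not know whether the number of rounds can have order $n^{p-1}$ for fixed $p\ge4$.
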